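# A Short, Elementary and Self-Contained Analysis of Learning Controlled Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error bound of Hefny, Downey and Gordon (2018, Theorem 1) for learning a controlled dynamical system by two-stage ridge regression. The key step compares the second-stage objective at the estimated and the true parameters. The rest consists of one perturbation lemma and one application of McDiarmid's inequality. The proof covers both the joint and the conditional first stage. It also gives a stronger bound: a first-stage error $\eta$ and a second-stage regularizer $\lambda_2$ lead to an error of $O(\sqrt{\lambda_2}+\eta^2/\sqrt{\lambda_2})$. With $N$ examples and tuned regularizers this is of order $N^{-1/2}$, compared with $N^{-1/8}$ for the original bound.

## 1 Introduction

An agent in a partially observable environment needs a model of how its actions affect what it will see. Hefny, Downey and Gordon (2018), henceforth HDG, learn such a model in two stages. The first stage (S1) estimates predictive states from history features. The second stage (S2) fits a linear map between the estimated states. Their main theorem bounds the error of this map on every valid state.

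A proof has to deal with three issues. First, the inputs to S2 are estimates computed from the same data, so they are neither exact nor independent. Second, the true states may span a proper subspace which their estimates leave, so S2 can be badly conditioned. Third, the joint version of S1 inverts a matrix that is itself a biased regression output and may be indefinite.

HDG analyze S1 with the matrix Chernoff and Bernstein inequalities, four corollaries and two perturbation lemmas. For S2 they invoke the main theorem of Hefny, Downey and Gordon (2015). We show that much less is needed (Table 1). The true parameter nearly fits the S2 data, so its objective value is small. This one fact controls both the fit and the size of the estimation error, which settles the first two issues deterministically. For the third, we state a perturbation lemma that can be applied to its own output.

| Proof | Conditional S1 | Joint S1 | Proves the S2 bound | Avoids matrix concentration | Best rate |
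|---|---|---|---|---|---|
| HDG | ✓ | sketch | × | × | $N^{-1/8}$ |
| **This paper** | ✓ | ✓ | ✓ | ✓ | $N^{-1/2}$ |

*Table 1: The two analyses. The last column is the bound after optimizing the regularizers at a fixed confidence level.*

Our contributions are: (1) a sharper guarantee that implies HDG's theorem (Section 4.4), under the hypotheses of their analysis (Appendix A); (2) a proof of a few lines for the S2 step (Lemma B.3); and (3) a complete treatment of both S1 approaches by a single lemma (Lemma B.2).

## 2 Related Work

Apart from HDG, the closest work is Hefny, Downey and Gordon (2015). Their S2 bound has separate terms for S1 error, sampling error and regularization error. It is stated in reproducing kernel Hilbert spaces, whereas we work in the finite-dimensional setting of HDG's analysis. They also note that unregularized S2 avoids the loss in rate when the state covariance has full rank. We do not assume full rank.

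Later analyses of kernel instrumental regression obtain minimax rates (Singh, Sahani and Gretton 2019; Meunier et al. 2024). They use separate samples for the two stages and impose source conditions. Their first stage estimates a conditional mean, so they do not treat the action-conditional states considered here.

Our tools are classical. Comparing the objective at the minimizer and at the truth is a standard device for Tikhonov regularization (Engl, Hanke and Neubauer 1996). S2 is Tikhonov regularization with a noisy operator and a noisy right-hand side, a problem studied by Tautenhahn (2008) among others, and Lemma B.3 is an estimate of that type. Lemma B.1 and its proof are standard (see Shawe-Taylor and Cristianini 2004). Lemma B.2 starts from the usual perturbation identity for linear systems, which also underlies HDG's lemmas. What we add is the observation that these tools suffice for the whole theorem and improve its rate.

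## 3 Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\otimes$ is the Kronecker product, and $\succeq$ is the semidefinite order on symmetric matrices. For random vectors $x,y$, let $\Sigma_x=\mathbb E[xx^\top]$ and $\Sigma_{yx}=\mathbb E[yx^\top]$. The corresponding averages over $N$ examples are $\hat\Sigma_x$ and $\hat\Sigma_{yx}$. As in HDG's analysis, the *ridge regression of $y$ on $x$* with parameter $\lambda>0$ is

$$
\hat\Sigma_{yx}(\hat\Sigma_x+\lambda I)^{-1}=\arg\min_V\ \frac1N\sum_{i=1}^N\|Vx_i-y_i\|^2+\lambda\|V\|^2 .
$$

### 3.1 Model Definition

At each time step, $\psi^o$ and $\psi^a$ are features of the next $k$ observations and actions. The extended features $\xi^o$ and $\xi^a$ cover $k+1$ steps, and $h$ is a feature vector of the past.

In a *predictive state controlled model*, the entire past determines two matrices, the state $Q$ and the extended state $P$. If we intervene to set the future actions, the expected values of $\psi^o$ and $\xi^o$ are $Q\psi^a$ and $P\xi^a$. A fixed linear map $W$ (HDG's $W_{\rm sys}$) satisfies $P=WQ$. States are vectorized whenever such a map acts on them. A state is *valid* if some past produces it.

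The data come from the stationary distribution of a blind (open-loop) policy. Let $\mathcal H$ be the support of $h$, and put $\bar Q(h)=\mathbb E[Q\mid h]$ and $\bar P(h)=\mathbb E[P\mid h]$. Learning rests on the following identities from HDG's formulation, which are our only use of blindness:

$$
\mathbb E[\psi^o\mid \psi^a,h]=\bar Q(h)\psi^a,\qquad
\mathbb E[\xi^o\mid \xi^a,h]=\bar P(h)\xi^a,\qquad
\bar P(h)=W\bar Q(h). \tag{1}
$$

## 4 Learning the Model by Two-Stage Regression

We recall HDG's two ways to estimate $\bar Q$. In each, $\hat P$ is obtained by replacing $\psi$ with $\xi$. All S1 regressions are ridge regressions with parameter $\lambda_1$.

### 4.1 Joint S1 Approach

Let $C_{oa}(h)=\mathbb E[\psi^o\psi^{a\top}\mid h]$ and $C_{aa}(h)=\mathbb E[\psi^a\psi^{a\top}\mid h]$. By (1), $C_{oa}=\bar Q\,C_{aa}$. Regress $\psi^o\psi^{a\top}$ and $\psi^a\psi^{a\top}$ on $h$ to obtain $\hat C_{oa}$ and $\hat C_{aa}$, and set

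$$
\hat Q(h)=\hat C_{oa}(h)\,\hat C_{aa}(h)\,\big(\hat C_{aa}(h)^2+\lambda_1I\big)^{-1}. \tag{2}
$$

This is the estimator analyzed in HDG's supplement. Their main text writes $\hat C_{oa}(\hat C_{aa}+\lambda_1I)^{-1}$, which can be undefined because $\hat C_{aa}$ may be indefinite. Remark B.4 covers that version for small $\lambda_1$.

### 4.2 Conditional S1 Approach

Regress $\psi^o$ on $h\otimes\psi^a$ to obtain a matrix $\hat T$. Define $\hat Q(h)$ by $\hat Q(h)a=\hat T(h\otimes a)$ for all $a$.

### 4.3 S2 Regression

The estimate $\hat W$ is the ridge regression of $\hat P(h_i)$ on $\hat Q(h_i)$ with parameter $\lambda_2$. Both stages use the same $N$ examples.

### 4.4 Theoretical Guarantees

We use the hypotheses of HDG's supplement: independent examples, bounded finite-dimensional features, a correct linear S1 model and sufficient exploration. Appendix A states them in full.

**Theorem 1.** *Under the hypotheses of Appendix A, for either S1 approach, there are constants $0<c\le1\le C$, depending only on the system, the features and the policy, with the following property. Let $\lambda_1,\lambda_2>0$, $\delta\in(0,1)$ and $N\ge C\log(e/\delta)$, and put*

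$$
\epsilon=\sqrt{\frac{\log(e/\delta)}{N}},\qquad \eta=C\,\frac{\epsilon+\lambda_1}{c+\lambda_1}.
$$

*With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\|\hat Q(h)-\bar Q(h)\|\le\eta,\qquad \|\hat P(h)-\bar P(h)\|\le\eta, \tag{3}
$$

*and every valid state $Q$ satisfies*

$$
\|(\hat W-W)Q\|\le\sqrt{\frac2c}\,\big(1+\|W\|\big)\,\|Q\|\left(\sqrt{\lambda_2}+\frac{\eta^2}{\sqrt{\lambda_2}}\right). \tag{4}
$$

**Corollary 2 (HDG, Theorem 1).** *Under the same hypotheses, for all $N\ge1$, $\delta\in(0,1)$ and $\lambda_1,\lambda_2>0$, with probability at least $1-\delta$ every valid state $Q$ satisfies*

$$
\begin{aligned}
\|(\hat W-W)Q\|\le{}& O\!\left(\eta_{\delta,N}\left(\frac1{\lambda_2}+\frac1{\lambda_2^{3/2}}\sqrt{1+\sqrt{\frac{\log(1/\delta)}N}}\right)\right)\\
&+O\!\left(\frac{\log(1/\delta)}{\sqrt N}\left(\frac1{\lambda_2}+\frac1{\lambda_2^{3/2}}\right)\right)+O\big(\sqrt{\lambda_2}\big),
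\end{aligned}
$$

*where the S1 error bound satisfies $\eta_{\delta,N}=O_p\big((1/\sqrt N+\lambda_1)/(c+\lambda_1)\big)$.*

As usual, $O_p$ means that the stated order holds for each fixed $\delta$ as $N\to\infty$.

For fixed $\delta$, the bound in Corollary 2 contains $N^{-1/2}\lambda_2^{-3/2}+\lambda_2^{1/2}$, which is at least of order $N^{-1/8}$. In contrast, (4) is $O(\epsilon)$ when $\lambda_1\le\epsilon$ and $\lambda_2=\epsilon^2$. Both results are proved in Appendix B.

## 5 Conclusion

The guarantee for two-stage learning of controlled systems follows from three short lemmas, and the resulting bound has the parametric rate. Independence is used only to show that one vector of empirical moments is close to its mean. Extending the result to dependent examples from a single trajectory therefore requires replacing only that step.

## A Theoretical Analysis

This appendix collects the hypotheses used in HDG's Appendices C and D. Each requirement on $(\psi^o,\psi^a,\bar Q)$ in Assumption A.1 and Condition A.3 also applies to $(\xi^o,\xi^a,\bar P)$. States act only on action features, so we take each action feature space to be the span of the features of possible action sequences.

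**Assumption A.1 (Data and S1 model).** The $N$ examples are independent draws from the stationary distribution and obey (1). All features are finite dimensional and have bounded norms. The linear S1 model is correct: $\bar Q(h)$ is linear in $h$ for conditional S1, and $C_{oa}(h)$ and $C_{aa}(h)$ are linear in $h$ for joint S1.

Sufficient exploration consists of the next two conditions.

**Condition A.2 (Sufficient history set).** The histories in $\mathcal H$ determine $W$ on valid states. That is, if a linear map $V$ satisfies $V\bar Q(h)=\bar P(h)$ for all $h\in\mathcal H$, then $VQ=WQ$ for every valid $Q$.

**Condition A.3 (Action span).** For joint S1, $C_{aa}(h)$ is invertible for every $h\in\mathcal H$. For conditional S1, the span of the support of $h\otimes\psi^a$ contains $h'\otimes a$ for every $h'\in\mathcal H$ and every action feature vector $a$.

The set $\mathcal H$ is compact. The function $\bar Q$ is either linear or equal to $C_{oa}C_{aa}^{-1}$, and we always use this version of the conditional expectation. Hence $\bar Q$ is continuous and bounded on $\mathcal H$, and so is $\bar P$.

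## B Proofs of Theorems

We first bound the deviation of the empirical moments. Two deterministic lemmas then carry this bound through S1 and through S2.

The only external result is McDiarmid's inequality (McDiarmid 1989). It says that if $f$ is a function of $N$ independent variables, and changing any one of them changes $f$ by at most $\beta$, then $\Pr(f\ge\mathbb Ef+t)\le\exp\big(-2t^2/(N\beta^2)\big)$ for all $t>0$.

**Lemma B.1 (Empirical means).** *Let $Z_1,\dots,Z_N$ be i.i.d. vectors of norm at most $b$. With probability at least $1-\delta$,*

$$
f:=\Big\|\frac1N\sum_iZ_i-\mathbb EZ_1\Big\|\le2b\sqrt{\frac{\log(e/\delta)}N}.
$$

*Proof.* Independence gives $\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le b/\sqrt N$. Apply McDiarmid's inequality with $\beta=2b/N$ and $t=b\sqrt{2L/N}$, where $L=\log(1/\delta)$. Then use $1+\sqrt{2L}\le2\sqrt{1+L}$. ∎

The next lemma tolerates input errors as large as a ridge bias, which is what lets joint S1 use it twice.

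**Lemma B.2 (S1 step).** *Let $c,\lambda>0$, $K\ge1$ and $0\le\epsilon\le c/(2K)$. Suppose that $B=TA$, $A\succeq cI$ and $\hat A\succeq0$, and that $\|\hat A-A\|$ and $\|\hat B-B\|$ are at most $K(\epsilon+\lambda)$. Then $\hat T=\hat B(\hat A+\lambda I)^{-1}$ satisfies*

$$
\|\hat T-T\|\le4K^2\big(1+2\|T\|\big)\,\frac{\epsilon+\lambda}{c+\lambda}.
$$

*Proof.* The matrix

$$
(\hat T-T)(\hat A+\lambda I)=(\hat B-B)-T(\hat A-A)-\lambda T
$$

has norm at most $K(1+2\|T\|)(\epsilon+\lambda)$. The claim follows because

$$
\hat A+\lambda I\succeq\frac{\hat A}{2K}+\lambda I\succeq\Big(\frac{c-K\epsilon-K\lambda}{2K}+\lambda\Big)I\succeq\frac{c+\lambda}{4K}\,I. \qquad ∎
$$

**Lemma B.3 (S2 step).** *Suppose that $p_i=Wq_i$, $\|\hat q_i-q_i\|\le\eta$ and $\|\hat p_i-p_i\|\le\eta$ for $1\le i\le N$. Let $\hat W$ be the ridge regression of $\hat p_i$ on $\hat q_i$ with parameter $\lambda$. Put $D=\hat W-W$ and $w=1+\|W\|$. Then*

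$$
\frac1N\sum_i\|Dq_i\|^2\le w^2\,\frac{(\lambda+\eta^2)^2}{\lambda}.
$$

*Proof.* The ridge objective $F$ is a nonnegative quadratic whose gradient vanishes at $\hat W$. Also $\|W\hat q_i-\hat p_i\|\le w\eta$. Expanding $F$ about $\hat W$ therefore gives

$$
\frac1N\sum_i\|D\hat q_i\|^2+\lambda\|D\|^2=F(W)-F(\hat W)\le F(W)\le w^2(\eta^2+\lambda). \tag{5}
$$

By the triangle and Cauchy–Schwarz inequalities,

$$
\|Dq_i\|^2\le\big(\|D\hat q_i\|+\eta\|D\|\big)^2\le\Big(1+\frac{\eta^2}\lambda\Big)\big(\|D\hat q_i\|^2+\lambda\|D\|^2\big).
$$

Average over $i$ and apply (5). ∎

### B.1 Proof of Theorem 1

Let $q$ be the vectorization of $\bar Q(h)$. For a random vector $x$, let $\Pi_x$ be the orthogonal projection onto the range of $\Sigma_x$. This range contains the support of $x$, because $\Sigma_xv=0$ implies $\mathbb E(v^\top x)^2=0$. In particular, it almost surely contains all samples of $x$.

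Choose $c\in(0,1]$ below the nonzero eigenvalues of $\Sigma_q$ and of $\Sigma_x$ for each S1 input $x$. For joint S1, also require $C_{aa}(h)^2\succeq cI$ on $\mathcal H$, and likewise for the extended features. This is possible by Condition A.3 and compactness.

Put $r=(\epsilon+\lambda_1)/(c+\lambda_1)$. Since $\epsilon\le C^{-1/2}\le1$, we have $r\le1/c$. The constants in $O(\cdot)$ below depend only on the system, the features and the policy, and not on $C$. We choose $C$ last, which makes $\epsilon$ as small as each step requires.

**Empirical moments.** Form one bounded vector $Z$ from the entries of $qq^\top$, and of $xx^\top$ and $yx^\top$ for each S1 regression of some $y$ on some $x$. By Lemma B.1, with probability at least $1-\delta$ all these empirical moments are within $O(\epsilon)$ of their means. The rest of the proof is deterministic on this event.

**S1 regressions.** Each S1 model is correct, so $\Sigma_{yx}=T\Sigma_x$ for its true coefficient matrix $T$. The range of $\Sigma_x$ contains the samples and is therefore invariant under $\hat\Sigma_x$. Apply Lemma B.2 on this range with $A=\Sigma_x$, $B=\Sigma_{yx}$ and their empirical versions. It gives

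$$
\|(\hat T-T)\Pi_x\|=O(r). \tag{6}
$$

*Conditional S1.* Here $x=h\otimes\psi^a$. Fix $h\in\mathcal H$ and a unit vector $a$ in the action feature space. By Condition A.3 and linearity, $h\otimes a$ lies in the range of $\Sigma_x$. So (6) gives

$$
\|(\hat Q(h)-\bar Q(h))a\|=\|(\hat T-T)(h\otimes a)\|=O(r).
$$

*Joint S1.* Here $x=h$. By (6), $\hat C_{oa}$ and $\hat C_{aa}$ are within $O(r)$ of $C_{oa}$ and $C_{aa}$, uniformly on $\mathcal H$. All four matrices are $O(1)$, since $r\le1/c$. The matrix $\hat C_{aa}(h)$ is symmetric, being a linear combination of the matrices $\psi^a_i\psi_i^{a\top}$. Hence $\hat A=\hat C_{aa}^2\succeq0$ and $\hat B=\hat C_{oa}\hat C_{aa}$ are within $O(r)=O(\epsilon+\lambda_1)$ of

$$
A=C_{aa}^2\succeq cI\qquad\text{and}\qquad B=C_{oa}C_{aa}=\bar QA .
$$

Applying Lemma B.2 again, now to (2), gives $\|\hat Q(h)-\bar Q(h)\|=O(r)$ uniformly on $\mathcal H$.

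The same arguments apply to $\hat P$. This proves (3) for both approaches once $C$ is large enough.

**S2 regression.** Let $D=\hat W-W$. The samples $q_i$ lie in the range of $\Sigma_q$, and $\|\hat\Sigma_q-\Sigma_q\|\le c/2$ for large $C$. Thus $\hat\Sigma_q\succeq\frac c2\Pi_q$. By (1), (3) and Lemma B.3,

$$
\frac c2\|D\Pi_q\|^2\le\operatorname{tr}(D\hat\Sigma_qD^\top)=\frac1N\sum_i\|Dq_i\|^2\le\big(1+\|W\|\big)^2\,\frac{(\lambda_2+\eta^2)^2}{\lambda_2}.
$$

This gives (4) provided that $\Pi_qQ=Q$ for every valid $Q$. To check this, let $\Sigma_qv=0$. Then $v^\top\bar Q(h)=0$ almost surely, and so on all of $\mathcal H$ by continuity. For any $u\ne0$, the map $V=W+uv^\top$ therefore satisfies the equations in Condition A.2. That condition forces $v^\top Q=0$, as required. ∎

**Remark B.4 (The other joint estimator).** We have $C_{aa}\succeq\sqrt c\,I\succeq cI$ and $\|\hat C_{aa}-C_{aa}\|=O(\epsilon+\lambda_1)$. So $\hat C_{aa}\succeq0$ on $\mathcal H$ when $C$ is large and $\lambda_1$ is below a problem-dependent constant. Lemma B.2 then applies with $A=C_{aa}$ and $B=C_{oa}$. For such $\lambda_1$, Theorem 1 also holds for $\hat Q=\hat C_{oa}(\hat C_{aa}+\lambda_1I)^{-1}$.

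### B.2 Proof of Corollary 2

Valid states have uniformly bounded norms. Indeed, $Qa$ is the mean of a bounded feature for each $a$ in a fixed basis of action feature vectors.

Suppose that $N\ge C\log(e/\delta)$. Take $\eta_{\delta,N}=\eta$, which has the stated order and is at most $C/c$. Then

$$
\frac{\eta^2}{\sqrt{\lambda_2}}\le\frac Cc\cdot\frac\eta{\lambda_2}\quad\text{if }\lambda_2\le1,\qquad
\frac{\eta^2}{\sqrt{\lambda_2}}\le\frac{C^2}{c^2}\sqrt{\lambda_2}\quad\text{if }\lambda_2\ge1 .
$$

So (4) is $O(\eta_{\delta,N}/\lambda_2+\sqrt{\lambda_2})$, which is within the claimed bound.

For each $\delta$ only finitely many $N$ remain, and they do not affect the order of $\eta_{\delta,N}$. For such $N$, let $s<\infty$ be a $(1-\delta)$-quantile of the largest S1 error on the sample, and take $\eta_{\delta,N}=1+s^2\ge s$. With probability at least $1-\delta$, inequality (5) holds with $s$ in place of $\eta$ and gives

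$$
\|\hat W-W\|\le w\sqrt{1+s^2/\lambda_2}\le w\big(\sqrt{\lambda_2}+\eta_{\delta,N}/\lambda_2\big).
$$

The last step uses $\sqrt{1+t}\le1+t$ and $1\le\sqrt{\lambda_2}+1/\lambda_2$. This is again within the claimed bound. ∎
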